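\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}

\title{\LARGE \bf Safe, Passive Control with Sampling, Delay, and Torque Limits:\\ The Exact Energy Threshold for Viscously Damped Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much energy the environment of a digitally controlled robot may hold before position and velocity constraints can no longer be guaranteed. The robot is fully actuated, with configuration-dependent inertia, constant viscous damping, and bounded torques. The constraint set is compact and may be non-convex. The environment is any passive system, and it may push on all joints. We assume that the motors can hold the robot's weight and that the control loop is fast enough relative to gravity. The threshold is then an explicit energy-based barrier function. Above it, every deterministic controller with the given latency fails, even with an exact model and force sensing. Below it, a sampled, saturated spring succeeds. We extend this spring to a passive safety filter that admits a nominal control law and returns the robot to the constraint set after any push. Without gravity, however strong the motors are, the threshold is at most the squared inradius of the operating region, measured in the damping metric, divided by the latency.
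\end{abstract}

\section{Introduction}

A robot that works in contact with people has to meet two requirements. It must respect limits on position and speed, which are closely tied to energy \cite{Zanella2026}. It should also be passive, because passivity is in several precise senses necessary for stable interaction with an unknown passive environment \cite{Colgate1988,Khong2018}.

Shaw Cortez, Verginis, and Dimarogonas \cite{ShawCortez2021} combined these requirements using the energy-based barrier function of \cite{Singletary2022}. Their controller keeps a safe set invariant when there is no contact. It is passive outside that set and applies a nominal control law well inside it. Later work has joined barrier functions with passivity in more general settings \cite{Califano2023,Sweatland2025}, and with energy tanks \cite{Michel2024}, kinetic energy limits \cite{Califano2024,Zanella2026b}, and viability constraints \cite{Zhang2025}. These works give sufficient conditions for particular designs. They do not say which constraints \emph{can} be kept during contact.

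The answer depends on two features of real controllers that the analysis in \cite{ShawCortez2021} leaves out. One is the torque limit, which is named there as future work. The other is latency: the experiments in \cite{ShawCortez2021} show a brief exit from the safe set, attributed to noise and sampling. Barrier methods for sampled and delayed systems exist \cite{ShawCortez2021b,Breeden2022,Singletary2020d,Kiss2026}, but their margins come from bounds on the dynamics and on the disturbances. A passive environment obeys no bound on its force. Only its energy is limited, and it can add to that energy by drawing on the robot's motors. This effect is well known in haptics, where physical damping limits the stiffness of a sampled virtual wall \cite{Colgate1997,Abbott2005,Diolaiti2006}. Those results concern linear devices and prescribed classes of controllers. They leave open whether a nonlinear, predictive, or force-sensing controller could protect a constraint better.

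We settle this question for the robot model of \cite{ShawCortez2021}, under a condition on gravity (Assumption~\ref{as:gravity}) and with contact allowed on all joints. Let $F$ be the damping matrix and let $L$ be the latency, that is, the sampling period plus a delay of a whole number of periods. Attach to the robot an imaginary spring of stiffness $2F/L$ that saturates at the torque limits. Count the kinetic, gravitational, and spring energy, and form the difference between the least energy of an unsafe state and the energy of the present state. Let $h$ be the supremum of this difference over the anchor point of the spring. We prove the following.
\begin{itemize}
\item If the environment may initially hold more energy than $h$, no deterministic controller with latency $L$ is safe (Theorem~\ref{thm:limit}).
\item If it holds less, an explicit sampled-data controller is safe. This controller also admits a nominal law, is passive, and recovers from arbitrary pushes (Theorem~\ref{thm:control}).
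\end{itemize}
Thus, under passive contact, energy-based barrier functions describe the largest achievable safe set, up to the case of equality. To our knowledge this is the first exact solution of this safety problem. We also obtain an upper bound that needs no assumption on gravity (Corollary~\ref{cor:inradius}), and a version for teams of robots in which online communication does not raise the threshold (Corollary~\ref{cor:team}).

\textit{Notation}: For symmetric matrices, $A\le A'$ means that $A'-A$ is positive semi-definite. We write $\|x\|_A^2=x^TAx$, and $\|x\|_2$ for the Euclidean norm. The interior of a set $\mathcal A$ is $\mathring{\mathcal A}$.

\section{Preliminaries}

\subsection{System Dynamics}

The robot has joint positions and velocities $q,v\in\R^n$ and obeys
\begin{equation}\label{eq:dyn}
\begin{split}
\dot q&=v,\\
M(q)\dot v&=-C(q,v)v-Fv-g(q)+u+\mu .
\end{split}
\end{equation}
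The inertia matrix $M$ is continuously differentiable, and the Coriolis matrix $C$ is locally Lipschitz. Gravity is $g=\nabla P$, with $P$ twice continuously differentiable. The damping matrix $F$ is constant, symmetric, and positive definite. The control $u$ takes values in a compact convex set $\U$. The contact force $\mu$ is measurable and locally bounded. Two standard properties are assumed.

\begin{property}
$M(q)$ is symmetric, and $M(q)\ge\mu_1I$ for some $\mu_1>0$ and all $q$.
\end{property}

\begin{property}\label{prop:skew}
$\dot M-2C$ is skew-symmetric.
\end{property}

Let $K(q,v)=\frac12v^TM(q)v$. For an initial energy $E\ge0$ of the environment, define
\begin{equation*}
e(t)=E-\int_0^t\mu^Tv\,ds,\qquad H=K+P+e .
\end{equation*}
An environment that is passive and initially stores at most $E$ satisfies $e\ge0$. By Property~\ref{prop:skew}, for every $\mu$,
\begin{equation}\label{eq:Hdot}
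\dot H=u^Tv-v^TFv .
\end{equation}

\subsection{Problem Formulation}

The constraint set $\X\subset\R^{2n}$ is compact, and its interior contains a rest state $(q^\circ,0)$. Its projection onto the positions is the operating region $\Q$. Define
\begin{equation}\label{eq:b}
b(q)=\inf\{K(q,v):(q,v)\notin\X\},\qquad B=P+b .
\end{equation}
The function $b$ is bounded and vanishes outside $\Q$. If $K(q,v)<b(q)$, then $(q,v)\in\X$. For the constraints $q\in\Q$ and $\|v\|_2^2\le\bar v$ of \cite{ShawCortez2021}, we have $b=\frac12\bar v\lambda_{\min}(M)$ on $\Q$.

\begin{definition}\label{def:latency}
A controller with latency $L>0$ is a deterministic rule that produces a measurable input $u$ with values in $\U$, such that for each integer $j\ge0$ the input on $[jL,(j+1)L)$ is determined by the initial state and by $\mu$ on $[0,jL)$.
\end{definition}

Such a controller may use the exact model and the whole history of the state up to time $jL$. It need not be continuous or finite-dimensional. The main example has sampling period $T$ and a delay of $d\in\{0,1,\dots\}$ periods. Its input on $[kT,(k+1)T)$ is computed from measurements up to time $(k-d)T$, or from the initial state if $k\le d$. It has latency $L=(d+1)T$, whatever hold is used. A continuous-time controller with delay $L$ is another example.

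\begin{definition}
A controller is $E$-safe from $(q_0,v_0)$ if, for every $t_1\ge0$ and every $\mu$ with $e\ge0$ on $[0,t_1]$, the solution from $(q_0,v_0)$ stays in $\X$ on $[0,t_1]$.
\end{definition}

Throughout, we write
\begin{equation*}
\Lambda=F/L .
\end{equation*}

\begin{assumption}\label{as:gravity}
There is $\eta>0$ such that, for all $q\in\R^n$, the ball of radius $\eta$ about $g(q)$ lies in $\U$ and $\nabla^2P(q)+2\Lambda\ge\eta I$.
\end{assumption}

The first condition says that the motors can hold the robot in any pose. For an arm with revolute joints, the second holds when $L$ is small enough. Without gravity, the assumption reduces to $0\in\mathring\U$. It makes $g$ bounded, so $\sqrt K$ grows at a locally bounded rate and solutions exist for all time.

\begin{problem}\label{prob}
Find the supremum of the energies $E$ for which some controller with latency $L$ is $E$-safe from a given state. Construct a sampled-data controller that:
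\begin{enumerate}
\item is $E$-safe for any prescribed $E$ below this supremum;
\item applies a nominal input under a condition known in advance;
\item is passive, meaning that $\int_0^t\mu^Tv\,ds\ge-\beta$ for all $t$ and $\mu$, where $\beta$ depends only on the initial data;
\item returns the state to $\X$ once contact has ended.
\end{enumerate}
\end{problem}

\section{Proposed Solution}

\subsection{Background}

For $\Q=\{q:c(q)\ge0\}$, the barrier function of \cite{Singletary2022,ShawCortez2021} is
\begin{equation}\label{eq:old}
k_hc(q)-K(q,v),\qquad k_h>0 .
\end{equation}
With $u=g+k_h\nabla c$ and $\mu=0$, its derivative is $v^TFv\ge0$. Invariance in continuous time does not need this damping term. With latency the term becomes essential, because a held torque can generate energy. Colgate and Schenkel \cite{Colgate1997} showed that for a single damped mass, a spring sampled with period $T$ is passive only up to the stiffness $2F/T$.

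We use several other known ideas. The work of a held torque can be computed from position samples \cite{Stramigioli2005}, and the energy lost to damping can be bounded from below by them \cite{Kim2010}. Wave variables make a delay lossless \cite{Anderson1989,Niemeyer1991}. A set point can be moved subject to an energy test \cite{Lee2010,Garone2017}. Our impossibility proof optimizes the supplied energy over past histories, as in Willems' construction of storage functions \cite{Willems1972}. Its use of small steps to obtain a second-order inequality resembles the games in \cite{Kohn2006}.

\subsection{The Energy-Based Barrier Function}

Let $\sigma(x)=\max_{w\in\U}w^Tx$, and define the spring energy
\begin{equation}\label{eq:psi}
\psi(x)=\max_{w\in\U}\Big(-w^Tx-\tfrac14\|w\|_{\Lambda^{-1}}^2\Big).
\end{equation}
The expression in parentheses equals $\|x\|_\Lambda^2-\frac14\|w+2\Lambda x\|^2_{\Lambda^{-1}}$. The maximizer $\pi(x)$ is therefore the point of $\U$ nearest to the spring force $-2\Lambda x$ in the norm $\|\cdot\|_{\Lambda^{-1}}$. If $F$ is diagonal and $\U$ is a box, $\pi$ simply clips this force joint by joint.

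\begin{lemma}\label{lem:psi}
The function $\psi$ is convex and Lipschitz, and the following hold for all $x,\delta\in\R^n$.
\begin{enumerate}
\item[(a)] $\psi(x)\le\|x\|_\Lambda^2$. If $-2\Lambda x\in\U$, then equality holds and $\pi(x)=-2\Lambda x$. This is the case whenever $\pi(x)\in\mathring\U$.
\item[(b)] With $s=-\frac12\Lambda^{-1}\pi(x)$, we have $\psi(x)=\|s\|_\Lambda^2+\sigma(s-x)$.
\item[(c)] $0\le\psi(x+\delta)-\psi(x)+\pi(x)^T\delta\le\|\delta\|_\Lambda^2$. In particular, $\nabla\psi=-\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi$ is a maximum of affine functions with bounded slopes, and (a) follows from the description of $\pi$ as a projection. Let $p=\pi(x)$. Optimality of $p$ gives $(s-x)^T(w-p)\le0$ for all $w\in\U$. Hence $\sigma(s-x)=p^T(s-x)$, and substituting $s$ gives (b).

For the lower bound in (c), take $w=p$ in the definition of $\psi(x+\delta)$. For the upper bound, note that $-\frac14\|w\|^2_{\Lambda^{-1}}\le\|s+\delta\|_\Lambda^2+w^T(s+\delta)$ for every $w$. Therefore
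\begin{align*}
\psi(x+\delta)&\le\|s+\delta\|_\Lambda^2+\sigma(s-x)\\
&=\psi(x)-p^T\delta+\|\delta\|_\Lambda^2 .\qedhere
\end{align*}
\end{proof}

We now define the barrier function:
\begin{align}
R(z)&=\inf_{y\in\R^n}\big[B(y)+\psi(y-z)\big],\label{eq:R}\\
W(q)&=\sup_{z\in\R^n}\big[R(z)-\psi(q-z)\big],\label{eq:W}\\
h(q,v)&=W(q)-P(q)-K(q,v).\label{eq:h}
\end{align}
Here $R(z)$ is the least energy of an unsafe state when the spring is anchored at $z$, and \eqref{eq:W} selects the best anchor. For quadratic $\psi$, the function $W$ is a proximal hull of $B$ in the sense of \cite{Rockafellar1998}. Comparing \eqref{eq:h} with \eqref{eq:old}, we see that $W-P$ takes the place of $k_hc$.

\begin{lemma}\label{lem:W}
Suppose Assumption~\ref{as:gravity} holds.
\begin{enumerate}
\item[(a)] For each $z$, the function $P+\psi(\cdot-z)$ tends to $+\infty$ at infinity. Its only minimizer is the unique solution $q^*(z)$ of $g(q)+2\Lambda(q-z)=0$.
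\item[(b)] $W$ is Lipschitz, and $P\le W\le B$.
\item[(c)] If $P(q)+\psi(q-z)<R(z)$ for some $q$, then $(q^*(z),0)\in\mathring\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For every $q$ we have $\sigma(z-y)\ge g(q)^T(z-y)+\eta\|z-y\|_2$. Averaging over $q$ on the segment from $y$ to $z$ gives
\[
P(y)+\sigma(z-y)\ge P(z)+\eta\|z-y\|_2 .
\]
Since $\psi(y-z)-\sigma(z-y)$ is bounded, the first claim follows. At a minimizer, $\pi(q-z)=g(q)\in\mathring\U$, so $g(q)+2\Lambda(q-z)=0$ by Lemma~\ref{lem:psi}(a). This equation has exactly one solution because $P+\|\cdot-z\|_\Lambda^2$ is strongly convex.

(b) Taking $y=q$ in \eqref{eq:R} gives $W\le B$. For $z=q+\frac12\Lambda^{-1}g(q)$ we have $q^*(z)=q$. As $b\ge0$, it follows that $R(z)\ge P(q)+\psi(q-z)$, so $W\ge P$. A finite supremum of functions with a common Lipschitz constant is Lipschitz.

(c) The strict inequality also holds at the minimizer $q^*(z)$. By \eqref{eq:R}, $b(y)\ge R(z)-P(y)-\psi(y-z)$. The right side is continuous and is positive at $q^*(z)$. So $K<b$ on a neighborhood of $(q^*(z),0)$.
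\end{proof}

\subsection{A Limit for Every Controller}

We show that any safe controller gives rise to a function of position whose slope is limited by $\U$ and whose curvature is limited by $\Lambda$. The next two lemmas use neither Assumption~\ref{as:gravity} nor the invertibility of $F$.

\begin{lemma}\label{lem:global}
Let $f:\R^n\to\R$ and $\kappa,r>0$. Suppose that for each $q$ there is a vector $w(q)$ such that
\begin{equation}\label{eq:support}
f(q+\delta)\ge f(q)+w(q)^T\delta-\kappa\|\delta\|_\Lambda^2
\end{equation}
whenever $\|\delta\|_2\le r$. Then \eqref{eq:support} holds for all $\delta$. If also $w(q)\in\U$ for all $q$, then
\begin{equation}\label{eq:lip}
f(y)\ge f(y')-\sigma(y'-y)\quad\text{for all }y,y'.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde f=f+\kappa\|\cdot\|_\Lambda^2$ and $\tilde w(q)=w(q)+2\kappa\Lambda q$. Then \eqref{eq:support} reads $\tilde f(q+\delta)\ge\tilde f(q)+\tilde w(q)^T\delta$. Given any $\delta$, choose an integer $m\ge\|\delta\|_2/r$, $m\ge1$, and let $p_i=q+i\delta/m$. Adding the inequalities at $p_i$ for the steps $\pm\delta/m$ shows that $\tilde f(p_{i+1})-\tilde f(p_i)$ is non-decreasing in $i$. The first of these increments is at least $\tilde w(q)^T\delta/m$. Summing the first $m$ of them proves \eqref{eq:support}.

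For the second claim, go from $y'$ to $y$ in $m$ equal steps and apply \eqref{eq:support} to each step. This gives $f(y)\ge f(y')-\sigma(y'-y)-\kappa\|y-y'\|_\Lambda^2/m$. Let $m\to\infty$.
\end{proof}

Fix a controller with latency $L$ that is $E$-safe from $(q_0,v_0)$. A \emph{record} is a force $\mu$ on an interval $[0,jL)$, $j\ge1$, such that $e\ge0$ on $[0,jL]$ and $v(jL)=0$. It ends at the position $q(jL)$ with energy $H(jL)$. Let $V(q)$ be the supremum of the energies of all records that end at $q$, with $V(q)=-\infty$ if there is none.

\begin{lemma}\label{lem:V}
The function $V$ has the following properties.
\begin{enumerate}
\item[(a)] $V\le B$, and $V=-\infty$ outside $\Q$.
\item[(b)] For all $\kappa>1$ and $\gamma>0$ there is $r>0$ with the following property. If $V(q)>P(q)+\gamma$, then there is $w\in\U$ such that, for all $\|\delta\|_2\le r$,
\[
V(q+\delta)\ge V(q)+w^T\delta-\kappa\|\delta\|_\Lambda^2 .
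\]
\item[(c)] There are points $p_m\to q_0$ with $\liminf_mV(p_m)\ge H(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Once $\mu$ is fixed on $[0,jL)$, the input $u$ is fixed on $[jL,(j+1)L)$. On the latter interval we can produce any motion with Lipschitz velocity that starts at the current state, by solving \eqref{eq:dyn} for $\mu$. The resulting $\mu$ is bounded. What has to be checked is that $e=H-K-P$ stays non-negative.

(a) By safety, every record ends in $\Q$. Suppose a record ends at $q$ with energy above $B(q)$. Then there is $v'$ with $(q,v')\notin\X$ and $K(q,v')<e(jL)$. Increase the velocity linearly from $0$ to $v'$ during a time $\tau<L$. Throughout this motion, $q$, $P$, and $H$ change by $O(\tau)$, and $K\le K(q,v')+O(\tau)$. For small $\tau$ we therefore have $e\ge0$. The final state lies outside the closed set $\X$, which contradicts safety.

(b) Choose a Lipschitz function $\phi:[0,1]\to[0,\infty)$ with
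\[
\phi(0)=\phi(1)=0,\qquad\int_0^1\phi=1,\qquad\int_0^1\phi^2\le\kappa .
\]
A steep trapezoid will do. Consider a record that ends at $q$ at time $jL$ with $e(jL)>\gamma$. Continue it with the velocity
\[
v(jL+sL)=\phi(s)\,\delta/L,\qquad s\in[0,1].
\]
This motion ends at rest at $q+\delta$. For $\|\delta\|_2\le1$, each of $H$, $K$, and $P$ changes along it by at most a constant times $\|\delta\|_2$. The constant is independent of the record because $\Q$ and $\U$ are compact. Hence there is $r>0$, depending only on $\phi$, $\gamma$, and the system, such that the continuation is a record whenever $\|\delta\|_2\le r$. By \eqref{eq:Hdot}, its energy is at least
\[
H(jL)+w^T\delta-\kappa\|\delta\|_\Lambda^2,\quad w=\int_0^1u(jL+sL)\phi(s)\,ds .
\]
Convexity of $\U$ gives $w\in\U$. The key point is that $w$ does not depend on $\delta$, because of the latency.

Now take records ending at $q$ whose energies tend to $V(q)$, and pass to a subsequence along which $w$ converges. This proves (b).

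(c) Let $v(t)=(1-t/\tau)v_0$ on $[0,\tau]$ and $v=0$ on $[\tau,L]$. If $v_0=0$, then $e$ is constant. Otherwise, on $[0,\tau]$,
\[
\dot e=(1-t/\tau)\big[\tau^{-1}v_0^TM(q)v_0+O(1)\big],
\]
which is non-negative for small $\tau$. We obtain a record that ends at $q_0+\tau v_0/2$ with energy $H(0)+O(\tau)$. Let $\tau\to0$.
\end{proof}

\begin{thm}\label{thm:limit}
Suppose Assumption~\ref{as:gravity} holds. If some controller with latency $L$ is $E$-safe from $(q_0,v_0)$ for the system \eqref{eq:dyn}, then $E\le h(q_0,v_0)$.
\end{thm}

\begin{proof}
Fix $\kappa>1$ and $\gamma>0$, and let $f=\max\{V,P+\gamma\}$. By Lemma~\ref{lem:V}(a), $f$ is finite and $f\le B+\gamma$. Where $V>P+\gamma$, Lemma~\ref{lem:V}(b) gives \eqref{eq:support} for $\|\delta\|_2\le r$ with $w(q)\in\U$. At all other points, \eqref{eq:support} holds with $w(q)=g(q)\in\U$, because $\nabla^2P\ge-2\Lambda$. So Lemma~\ref{lem:global} applies.

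Fix $q$ with $V(q)>-\infty$. Combining \eqref{eq:lip} and \eqref{eq:support}, we get for all $y,y'$
\begin{align*}
B(y)+\gamma\ge{}&V(q)+w(q)^T(y'-q)\\
&-\kappa\|y'-q\|_\Lambda^2-\sigma(y'-y).
\end{align*}
Let $\kappa\to1$ and $\gamma\to0$ along a sequence for which $w(q)$ converges to some $w$. Put $z=q+\frac12\Lambda^{-1}w$ and complete the square:
\[
B(y)\ge V(q)+\|q-z\|_\Lambda^2-\|y'-z\|_\Lambda^2-\sigma(y'-y).
\]
For each $y$, choose $y'=z-\frac12\Lambda^{-1}\pi(y-z)$. Lemma~\ref{lem:psi}(a) and (b) then give
\[
B(y)+\psi(y-z)\ge V(q)+\psi(q-z).
\]
Taking the infimum over $y$ shows that $V(q)\le R(z)-\psi(q-z)\le W(q)$. Lemma~\ref{lem:V}(c) and the continuity of $W$ yield $H(0)\le W(q_0)$, which is the claim.
\end{proof}

The same argument gives a bound that no increase in motor strength can overcome. Define the inradius $r_F$ of the operating region by
\[
r_F^2=\sup_{z\in\R^n}\ \inf_{y\notin\Q}\|y-z\|_F^2 .
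\]

\begin{cor}\label{cor:inradius}
Drop Assumption~\ref{as:gravity}, and allow $F$ to be positive semi-definite. If some controller with latency $L$ is $E$-safe from $(q_0,v_0)$, then
\begin{equation*}
E+K(q_0,v_0)\le\max_{\Q}P-P(q_0)+\frac{r_F^2}{L}.
\end{equation*}
\end{cor}

\begin{proof}
Let $\bar P=\max_\Q P$ and $f=\max\{V,\bar P+\gamma\}$. The local inequality \eqref{eq:support} holds by Lemma~\ref{lem:V}(b) where $V>\bar P+\gamma$, and with $w=0$ elsewhere. By Lemma~\ref{lem:global}, for each $q$ there is $w$ such that, for all $y\notin\Q$,
\[
\bar P+\gamma=f(y)\ge V(q)+w^T(y-q)-\kappa\|y-q\|_\Lambda^2 .
\]
If $F$ is invertible, the right side is at least $V(q)-\kappa\|y-z\|_\Lambda^2$, where $z=q+\frac1{2\kappa}\Lambda^{-1}w$. Hence $V(q)\le\bar P+\gamma+\kappa r_F^2/L$. If $Fa=0$ for some $a\ne0$, take $y=q+sa$ with $|s|$ large and $sw^Ta\ge0$. This gives $V(q)\le\bar P+\gamma$. Let $\kappa\to1$ and $\gamma\to0$, and apply Lemma~\ref{lem:V}(c).
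\end{proof}

In particular, without gravity and with one undamped joint, no controller with bounded torques and positive latency is $E$-safe for any $E>0$.

\begin{remark}
If $E>\max\{h(q_0,v_0),0\}$, the violating force can be produced by a lossless system with one state. Applying Theorem~\ref{thm:limit} with a slightly smaller energy gives a violating force $\mu^*$ along which $e>0$. With $\xi^*=\sqrt{2e}$, the time-varying system
\[
\dot\xi=-\mu^*(t)^Tv/\xi^*(t),\qquad\mu=\mu^*(t)\,\xi/\xi^*(t)
\]
has storage $\xi^2/2$ and reproduces $\mu^*$ from $\xi(0)=\sqrt{2E}$. This environment is a worst case. It is tailored to the controller and synchronized with its clock.
\end{remark}

\subsection{Control Design}

Fix any period $T$ and delay $d$ with $NT=L$, where $N=d+1$. At time $kT$ the controller measures the state $(q_k,v_k)$ and computes $u_{k+d}$. The input $u_k$ is held on $[kT,(k+1)T)$. The nominal input $u_{nom,k}\in\U$ is arbitrary and may depend on any data available at time $kT$.

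The controller stores an anchor $z_k$, an energy bound $\hat H_k$, and $N$ spring extensions $x_k^0,\dots,x_k^d$, one for each pending input. We write $\Psi_k=\frac1N\sum_{i=0}^d\psi(x_k^i)$.

\textit{Initialization.} If $E<h(q_0,v_0)$, use \eqref{eq:W} to choose $z_0$ with
\begin{equation}\label{eq:init}
H(0)+\psi(q_0-z_0)<R(z_0).
\end{equation}
Otherwise take $z_0=q^\circ+\frac12\Lambda^{-1}g(q^\circ)$. Set $\hat H_0=H(0)$, and set $x_0^i=q_0-z_0$ and $u_i=\pi(x_0^i)$ for $i=0,\dots,d$.

\textit{Energy update.} For $k\ge1$, with $\delta_{k-1}=q_k-q_{k-1}$, let
\begin{equation}\label{eq:Hhat}
\begin{split}
\hat H_k=\max\big\{&\hat H_{k-1}+u_{k-1}^T\delta_{k-1}-\|\delta_{k-1}\|_F^2/T,\\
&K(q_k,v_k)+P(q_k)\big\}.
\end{split}
\end{equation}

\textit{Nominal step.} Let $w_i=u_{k+i}$ for $i<d$, let $w_d=u_{nom,k}$, and put $\tilde z=q_k+\frac T2F^{-1}\sum_{i=0}^dw_i$. If
\begin{equation}\label{eq:test}
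\hat H_k+\frac T4\sum_{i=0}^d\|w_i\|_{F^{-1}}^2<R(\tilde z),
\end{equation}
set $u_{k+d}=u_{nom,k}$, $z_k=\tilde z$, and $x_k^i=-\frac12\Lambda^{-1}w_i$ for all $i$.

\textit{Spring step.} If \eqref{eq:test} fails, set $z_k=z_{k-1}$ and
\begin{equation}\label{eq:spring}
\begin{split}
x_k^i&=x_{k-1}^{i+1}\quad(i<d),\\
x_k^d&=x_{k-1}^0+N\delta_{k-1},\qquad u_{k+d}=\pi(x_k^d).
\end{split}
\end{equation}

Both steps preserve the relations
\begin{equation}\label{eq:inv}
u_{k+i}=\pi(x_k^i),\qquad\frac1N\sum_{i=0}^dx_k^i=q_k-z_k .
\end{equation}
By Lemma~\ref{lem:psi}(a), the test \eqref{eq:test} says exactly that $\hat H_k+\Psi_k<R(z_k)$ holds after a nominal step.

For $d=0$, the spring step is just $u_k=\pi(q_k-z_k)$. For $d>0$, it runs $N$ springs in turn, and each one receives $N$ times the displacement that occurs while its force is applied. Without saturation this reads $u_{k+N}=u_k-2F\delta_k/T$, which is a wave-variable law matched to the robot's own damping.

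The analysis rests on one dissipation inequality. Define
\[
D_k=\int_{kT}^{(k+1)T}\|v-\delta_k/T\|_F^2\,dt .
\]

\begin{lemma}\label{lem:diss}
Let $G$ be absolutely continuous on $[jT,\infty)$, with $\dot G=u^Tv-v^TFv$, and let $k\ge j$.
\begin{enumerate}
\item[(a)] $G(t)+\psi(q(t)-z_k)\le G(kT)+\Psi_k$ for all $t\in[kT,(k+1)T]$.
\item[(b)] If step $k+1$ is a spring step, then
\[
G((k+1)T)+\Psi_{k+1}\le G(kT)+\Psi_k-D_k .
\]
\item[(c)] Suppose $G(jT)\le\hat H_j$ and $G(jT)+\Psi_j<R(z_j)+\Delta$ for some $\Delta\ge0$. Then $G(t)<B(q(t))+\Delta$ for all $t\ge jT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\in[kT,(k+1)T]$ and $\delta=q(t)-q_k$. By the Cauchy--Schwarz inequality, $\int_{kT}^tv^TFv\,ds\ge\|\delta\|_F^2/T=N\|\delta\|_\Lambda^2$. Using $u_k=\pi(x_k^0)$ and Lemma~\ref{lem:psi}(c), we obtain
\begin{equation}\label{eq:step}
\begin{split}
G(t)-G(kT)&\le u_k^T\delta-N\|\delta\|_\Lambda^2\\
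&\le\tfrac1N\big[\psi(x_k^0)-\psi(x_k^0+N\delta)\big].
\end{split}
\end{equation}
By \eqref{eq:inv}, the vectors $x_k^0+N\delta,x_k^1,\dots,x_k^d$ have mean $q(t)-z_k$. Convexity of $\psi$ gives (a).

At $t=(k+1)T$ these vectors are the new extensions in \eqref{eq:spring}, and the gap in the first inequality of \eqref{eq:step} is exactly $D_k$. This gives (b).

For (c), induction with \eqref{eq:Hhat} and the first inequality of \eqref{eq:step} shows that $G(kT)\le\hat H_k$ for all $k\ge j$. The inequality $G(kT)+\Psi_k<R(z_k)+\Delta$ is then preserved by spring steps because of (b), and by nominal steps because of \eqref{eq:test}. Combine it with (a) and with $R(z_k)\le B(q(t))+\psi(q(t)-z_k)$.
\end{proof}

\begin{thm}\label{thm:control}
Suppose Assumption~\ref{as:gravity} holds, and let
\[
\varepsilon=\frac L4\max_{w,w'\in\U}\|w-w'\|_{F^{-1}}^2 .
\]
The controller above takes values in $\U$ and has latency $L$. For the system \eqref{eq:dyn} and any nominal input, it has the following properties.
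\begin{enumerate}
\item If $E<h(q_0,v_0)$, it is $E$-safe from $(q_0,v_0)$.
\item For $k\ge1$, $u_{k+d}=u_{nom,k}$ whenever $\hat H_k<W(q_k)-\varepsilon$.
\item From every initial state, the closed loop is passive in the sense of Problem~\ref{prob}.
\item From every initial state, and for every $\mu$ that vanishes after some time, the state enters $\X$ in finite time and remains there.
\end{enumerate}
\end{thm}

\begin{proof}
1) By \eqref{eq:Hdot} and \eqref{eq:init}, Lemma~\ref{lem:diss}(c) applies with $G=H$, $j=0$, and $\Delta=0$. It gives $K+e<b(q)$ at all times. As long as $e\ge0$, we have $K<b(q)$, so the state is in $\X$.

2) Choose $z$ with $\hat H_k+\varepsilon<R(z)-\psi(q_k-z)$. For any $y$, let $p=\pi(y-z)$. Lemma~\ref{lem:psi}(c) gives $p^T(q_k-y)\ge\psi(y-z)-\psi(q_k-z)$. Taking $w=p$ in \eqref{eq:psi} and completing the square, we find
\begin{align*}
\psi(y-\tilde z)&-\frac T4\sum_{i=0}^d\|w_i\|_{F^{-1}}^2\\
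&\ge p^T(q_k-y)-\frac T4\sum_{i=0}^d\|w_i-p\|_{F^{-1}}^2\\
&\ge\psi(y-z)-\psi(q_k-z)-\varepsilon .
\end{align*}
Adding $B(y)$ and taking the infimum over $y$ proves \eqref{eq:test}.

3) Choose $\Delta\ge0$ with $H(0)+\Psi_0<R(z_0)+\Delta$. For every $\mu$, Lemma~\ref{lem:diss}(c) gives $K+e<b(q)+\Delta$. Hence $\int_0^t\mu^Tv\,ds\ge-\sup b-\Delta$.

4) Let $\mu=0$ for $t\ge jT$. From then on, Lemma~\ref{lem:diss} applies to $G=K+P$. Suppose a nominal step occurs at some $k>j$. Then $G(kT)\le\hat H_k$ by \eqref{eq:Hhat}, so Lemma~\ref{lem:diss}(c) gives $K<b(q)$ for all $t\ge kT$, and we are done.

Otherwise all steps after $j$ are spring steps with one anchor $z$. We claim that $(q^*(z),0)\in\mathring\X$. If $z$ is the initial anchor, this follows from \eqref{eq:init} and Lemma~\ref{lem:W}(c), or else from $q^*(z_0)=q^\circ$. If $z$ was set by a nominal step $l$, then
\[
P(q_l)+\psi(q_l-z)\le\hat H_l+\Psi_l<R(z),
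\]
and Lemma~\ref{lem:W}(c) applies again. It remains to show that $(q,v)\to(q^*(z),0)$.

By Lemma~\ref{lem:diss}(a) and (b), $K+P+\psi(q-z)$ is bounded above. Lemma~\ref{lem:W}(a) then shows that $q$ and $v$ are bounded, and so is $\dot v$. The sequence $G(kT)+\Psi_k$ is bounded below, so $D_k\to0$. Put $\bar v_k=\delta_k/T$. Since $v$ is Lipschitz, $v-\bar v_k\to0$ uniformly on the $k$th period. Continuity of $v$ at the sampling instants gives $\bar v_{k+1}-\bar v_k\to0$. For each fixed $m$, it follows that
\[
q_{k+m}-q_k=mT\bar v_k+o(1).
\]
The left side is bounded independently of $k$ and $m$. Hence $\bar v_k\to0$, and so $v\to0$.

Integrating $\dot v$ over one period now gives
\[
v_{k+1}-v_k=TM(q_k)^{-1}\big(u_k-g(q_k)\big)+o(1),
\]
so $u_k-g(q_k)\to0$. Thus $\pi(x_k^i)=u_{k+i}=g(q_k)+o(1)$ for $i=0,\dots,d$. For large $k$ these inputs lie in $\mathring\U$, and Lemma~\ref{lem:psi}(a) gives $-2\Lambda x_k^i=g(q_k)+o(1)$. Averaging over $i$ with \eqref{eq:inv} yields $g(q_k)+2\Lambda(q_k-z)\to0$. Strong convexity of $P+\|\cdot-z\|_\Lambda^2$ implies $q_k\to q^*(z)$. Since $v\to0$, also $q(t)\to q^*(z)$.
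\end{proof}

Theorems~\ref{thm:limit} and~\ref{thm:control} solve Problem~\ref{prob} under Assumption~\ref{as:gravity}. If $h(q_0,v_0)>0$, the supremum sought is $h(q_0,v_0)$. If $h(q_0,v_0)<0$, not even $E=0$ is possible. We make no claim about the case $E=h(q_0,v_0)$.

The controller never measures $\mu$. While $e\ge0$, we have $\hat H_k\ge H(kT)\ge K+P$ from the first entry of \eqref{eq:Hhat} alone, so after initialization safety needs only position samples. The second entry serves to recover from an active push. This recovery does not require the condition $\nabla c\ne0$ of \cite{ShawCortez2021}. The anchor is stored in memory, so non-convex regions and singular Jacobians create no equilibria outside $\X$.

The design has two costs. First, evaluating $R$ is a global minimization, which can be hard for a complicated set $\X$. Any lower bound on $R$ may be used in \eqref{eq:test} without affecting items 1), 3), and 4). Second, $\hat H_k$ treats all energy given to the environment as recoverable, and it takes no credit for $D_k$. After long operation it may therefore block the nominal input. For large $L$ the condition in item 2) may never hold, and \eqref{eq:test} is then the relevant condition.

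We finish with several robots. Let $M$, $C$, and $F$ be block diagonal, let $P$ be a sum over the robots, and let $\U$ be a product. The set $\X$ may couple the robots, for example to exclude collisions. Robot $a$ has period $T_a$, delay $d_a$, and latency $L_a=(d_a+1)T_a$.

\begin{cor}\label{cor:team}
Suppose the latencies $L_a$ have a common multiple and Assumption~\ref{as:gravity} holds with $\Lambda=\mathrm{diag}(F_a/L_a)$. Define $h$ using this $\Lambda$. If $E>h(q_0,v_0)$, no deterministic controllers with these periods and delays are $E$-safe, even if each receives the measurements of all robots, subject to its own delay. If $E<h(q_0,v_0)$, then $E$-safety is achieved when each robot runs \eqref{eq:spring} on its own position samples, with its own block of an anchor that satisfies \eqref{eq:init}.
\end{cor}

\begin{proof}
For the first claim, let records end at multiples of a common multiple of the $L_a$. In Lemma~\ref{lem:V}(b), move robot $a$ during the first $L_a$ units of time and then hold it still. Its input during that motion does not depend on $\delta$, and the total damping loss is at most $\kappa\|\delta\|_\Lambda^2$. The rest of the proof of Theorem~\ref{thm:limit} is unchanged.

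For the second claim, $\psi$ is a sum over the robots. Apply Lemma~\ref{lem:diss}(a) and (b) to each robot and add the results. This gives $H(t)+\psi(q(t)-z_0)\le H(0)+\psi(q_0-z_0)<R(z_0)$, and hence $K+e<b(q)$.
\end{proof}

\section{Application to Physical Human-Robot Interaction}

We evaluate the threshold analytically in two cases. In both, $P=0$ and $0\in\mathring\U$, so Assumption~\ref{as:gravity} holds and $\psi\ge0$.

\subsection{Torque Limit Versus Latency}

Consider one joint with $\Q=[-a,a]$ and $\U=[-\bar u,\bar u]$. Then
\[
\psi(x)=\begin{cases}Fx^2/L,&|x|\le L\bar u/(2F),\\ \bar u|x|-L\bar u^2/(4F),&\text{otherwise.}\end{cases}
\]
Assume that the speed limit is loose enough that $b\ge\psi(a)$ on $\Q$. Then $R(z)=\psi(a-|z|)$ on $\Q$, and $R=0$ elsewhere. For $q\in\Q$ and $0\le z\le a$, convexity gives $\psi(a-z)-\psi(q-z)\le\psi(a)-\psi(q)$. By symmetry, the best anchor is $z=0$, so
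\[
h(q,v)=\psi(a)-\psi(q)-K(q,v),\qquad q\in\Q .
\]

Take $F=0.1$ N\,m\,s/rad, $\bar u=10$ N\,m, and $a=0.5$ rad, with the joint at rest in the center. The motor can do $\bar ua=5$ J of braking work before the limit is reached. The threshold is $4.5$ J for $L=2$ ms, $2.5$ J for $L=10$ ms, and $0.25$ J for $L=100$ ms. For $L\ge10$ ms, a stronger motor does not raise it at all.

\subsection{An Ellipsoidal Operating Region}

Let $c(q)=1-\|q\|_F^2/r^2$ and $\Q=\{c\ge0\}$. Assume that $-2\Lambda\Q\subset\U$ and that $b\ge r^2/L$ on $\Q$. Then $\psi=\|\cdot\|_\Lambda^2$ on $\Q$ and $R(0)=r^2/L$, so $W\ge(r^2/L)\,c$ on $\Q$.

Conversely, for each $z$ the function $q\mapsto R(z)-\psi(q-z)+\|q\|_\Lambda^2$ is convex by Lemma~\ref{lem:psi}(c). It is at most $r^2/L$ on the boundary of $\Q$, because $R(z)\le\psi(y-z)$ for $y\notin\Q$. The same bound therefore holds inside $\Q$, and
\[
h(q,v)=\frac{r^2}{L}\,c(q)-K(q,v),\qquad q\in\Q .
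\]
For this region the barrier function \eqref{eq:old} is exactly optimal, with gain $k_h=r^2/L$. No deterministic controller with latency $L$ can guarantee a larger gain under passive contact, whatever the inertia of the robot.

\section{Conclusion}

For fully actuated, viscously damped robots that satisfy Assumption~\ref{as:gravity}, we found the exact energy threshold for keeping state constraints under passive contact with sampling, delay, and bounded torques. A saturated spring of stiffness $2F/L$ reaches every energy below the threshold, and no deterministic controller exceeds it. The spring extends to a passive safety filter with global recovery.

The safety guarantee remains valid with additional friction, which can be counted as part of the environment, and with contact on fewer degrees of freedom. The impossibility proof, however, uses small motions in all joint directions. The exact thresholds for Coulomb friction and for contact restricted to the end-effector of a redundant arm remain open, as does the effect of quantized measurements.

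\end{document}
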